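\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\SCM}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\hop}{\mathsf{H}}
\newcommand{\dl}{\underline{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Stationarity Rate of SCA for Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
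CL-SCA is a damped parallel method, based on successive convex approximation (SCA), for the covariance learning (CL) problem of sparse Bayesian learning. Ollila, Esfandiari, Palomar and Wang established its sufficient decrease, its $\mathcal O(T^{-1/2})$ stationarity rate and the stationarity of its limit points by bounding the Hessian of the objective. We give a proof that needs no smoothness estimate. A damped step multiplies $N$ rank-one parts of the covariance matrix by positive scalars. A known majorization, which follows from one sum of squares, then gives the decrease with no remainder term. The argument also doubles the guaranteed decrease and widens the range of step sizes. In particular, the step $1/N$ is safe for every dictionary with $N$ atoms, every data set and every noise level. The same majorization proves the companion theorem for the fixed-point method CL-FP with its original constants.
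\end{abstract}

\begin{IEEEkeywords}
Covariance learning, majorization-minimization, sparse Bayesian learning, stationarity rate, successive convex approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{onsider} measurements $\y_t=\A\x_t+\mathbf e_t$, $t=1,\ldots,Q$, where $\A=(\av_1\,\cdots\,\av_N)\in\mathbb C^{M\times N}$ is a known dictionary with nonzero columns and the noise is white with known variance $\sigma^2>0$. Sparse Bayesian learning (SBL) \cite{tipping,wipf} takes the signals and the noise to be independent, zero-mean and circular Gaussian, and gives $\x_t$ the covariance $\diag(\gam)$. Each measurement then has covariance
\begin{equation}
\Sig=\Sig(\gam)=\sigma^2\I+\sum_{n=1}^N\gamma_n\av_n\av_n^\hop .
\end{equation}
Given the sample covariance matrix $\SCM\succeq\zero$, the \emph{covariance learning} (CL) problem is to minimize
\begin{equation}\label{eq:ell}
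\ell(\gam)=\tr(\Sig^{-1}\SCM)+\log|\Sig|
\end{equation}
over the signal powers $\gam\ge\zero$.

Ollila, Esfandiari, Palomar and Wang \cite{source} analyze two damped parallel solvers for this problem, CL-SCA and CL-FP. Their main theorem \cite[Th.~2]{source} gives an explicit range of step sizes for which CL-SCA has sufficient decrease and an $\mathcal O(T^{-1/2})$ best-iterate stationarity rate. They obtain the same guarantee for CL-FP \cite[Th.~3]{source}. This paper proves both results by a shorter route.

\subsection{Relevant Prior Work}

CL-SCA first appeared in \cite{spawc}, and CL-FP, under another name, in \cite{tan}. Both belong to the successive convex approximation (SCA) framework of \cite{scutari}. The only proof of the above guarantees known to us is the one in \cite{source}. It writes the Hessian of $\ell$ in terms of Hadamard products and bounds these by the Schur-multiplier inequality. This gives a Lipschitz constant for $\nabla\ell$, and hence a quadratic upper bound on $\ell$. The quadratic remainder is then absorbed by a directional descent inequality, which is proved separately.

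We use instead the majorizer behind the multiplicative majorization-minimization (MM) algorithms of Sun, Babu and Palomar \cite[Prop.~4]{sun} and Zhou, Hu, Zhou and Lange \cite[Sec.~3]{zhou}. Balaji \emph{et al.} \cite{balaji} use this majorizer to certify several classical SBL updates. The CLMM algorithm \cite{clmm}, as described in \cite[Sec.~V-B]{source}, applies it after moving a fixed share of the noise into the signal powers. That is the idea closest to ours. It is also observed in \cite[Sec.~V-B]{source} that CLMM acts as a damped CL-SCA iteration. We argue in the opposite direction and fit a majorizer to the given CL-SCA step.

Deriving parallel step sizes from separable upper bounds is standard in coordinate descent \cite{richtarik}, and so is the averaging step $1/N$ for convex problems \cite{necoara}.

\subsection{Contributions}

1) We show that a damped CL-SCA step is a multiplicative update for a suitable splitting of $\Sig$, and deduce \cite[Th.~2]{source} from this. The Hessian, the Schur-multiplier inequality, the Lipschitz property and the quadratic upper bound all drop out. They are replaced by one sum of squares and $\log x\le x-1$. From \cite{source} we keep the variable $s_n$ in \eqref{eq:s}, the bound \eqref{eq:dpos} and the final telescoping sum, and we derive each of them here.

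2) The shorter proof gives a stronger statement (Theorem~\ref{th:sca}). The decrease is twice that of \cite{source}. The largest certified step grows by a factor of at least $1+2\|\SCM\|_2/\sigma^2$ and is never below $1/N$.

3) A second splitting gives \cite[Th.~3]{source} with unchanged constants (Theorem~\ref{th:fp}).

\subsection{Organization and Notation}

Section~\ref{sec:first} sets up the iteration, Section~\ref{sec:sca} treats CL-SCA, and Section~\ref{sec:fp} treats CL-FP. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

We write $(\cdot)^\hop$ for the conjugate transpose, $|\cdot|$ for the determinant of a matrix, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\preceq$ for the positive semidefinite order. Also, $[x]_+=\max\{x,0\}$ and $a_{\max}=\max_n\|\av_n\|_2$.

\section{First-order conditions and the update map}\label{sec:first}

For $\gam\ge\zero$, let $\bv_n=\Sig^{-1}\av_n$ and
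\begin{equation*}
d_n=\av_n^\hop\bv_n>0,\quad e_n=\bv_n^\hop\SCM\bv_n\ge0,\quad r_n=e_n/d_n .
\end{equation*}
These quantities are continuous in $\gam$. Since $\partial\ell/\partial\gamma_n=d_n-e_n$, the Karush--Kuhn--Tucker (KKT) conditions say that, for every $n$,
\begin{equation}\label{eq:kkt}
r_n\le1,\quad\text{with equality if }\gamma_n>0 .
\end{equation}

CL-SCA computes $\hat\gamma_n=[\gamma_n+(\sqrt{r_n}-1)/d_n]_+$ for all $n$, forms $\p=\hat\gam-\gam$, and iterates
\begin{equation}\label{eq:sca}
\gam^{k+1}=\gam^k+\eta^k\p^k,\qquad \p^k=\p(\gam^k),
\end{equation}
from some $\gam^0\ge\zero$. Steps $\eta^k\in(0,1]$ keep the iterates nonnegative. Writing out the projection gives
\begin{equation}\label{eq:s}
p_n=\frac{s_n-1}{d_n},\qquad s_n=\max\{\sqrt{r_n},\,1-\gamma_nd_n\}.
\end{equation}
The second entry of the maximum lies in $(0,1]$, because
\begin{equation}\label{eq:pos}
d_n=\bv_n^\hop\Sig\bv_n\ge\gamma_nd_n^2+\sigma^2\|\bv_n\|_2^2>\gamma_nd_n^2 ,
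\end{equation}
and it equals $1$ exactly when $\gamma_n=0$. Thus $s_n>0$, and $s_n=1$ is a restatement of \eqref{eq:kkt}. The zeros of the continuous map $\p$ are therefore the KKT points.

\section{CL-SCA as a multiplicative update}\label{sec:sca}

\subsection{Rescaling parts of the covariance}

The following lemma is the majorization of \cite{sun,zhou}, stated for an arbitrary splitting of $\Sig$.

\begin{lemma}\label{lem:mm}
Let $\gam\ge\zero$, and let $c_1,\ldots,c_N\ge0$ satisfy
\begin{equation}\label{eq:fit}
\sum_{n=1}^N c_n\av_n\av_n^\hop\preceq\Sig .
\end{equation}
If $\gam'\ge\zero$ has entries $\gamma_n'=\gamma_n+c_n(t_n-1)$ with $t_n>0$, then
\begin{equation}\label{eq:mm}
\ell(\gam')-\ell(\gam)\le\sum_{n=1}^N c_nd_n\,(t_n-1)\Big(1-\frac{r_n}{t_n}\Big).
\end{equation}
Here $\Sig$, $d_n$ and $r_n$ are evaluated at $\gam$.
\end{lemma}

\begin{proof} Given in Appendix~\ref{app:mm}.
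\end{proof}

Condition \eqref{eq:fit} holds whenever
\begin{equation}\label{eq:suff}
\max_n c_n\le\frac{\sigma^2}{\|\A\|_2^2}
\qquad\text{or}\qquad
\sum_{n=1}^N c_nd_n\le1 .
\end{equation}
In the first case, the left side of \eqref{eq:fit} is at most $\sigma^2\A\A^\hop/\|\A\|_2^2\preceq\sigma^2\I\preceq\Sig$. In the second, use $\av_n\av_n^\hop\preceq d_n\Sig$, which is the Cauchy--Schwarz inequality $|\av_n^\hop\x|^2\le d_n\,\x^\hop\Sig\x$.

The classical MM update corresponds to $c_n=\gamma_n$, and CLMM adds a constant to this choice. We take
\begin{equation}\label{eq:choice}
c_n=\eta/d_n,\qquad t_n=s_n .
\end{equation}
By \eqref{eq:s}, $\gam'$ is then exactly the damped step $\gam+\eta\p$.

\emph{Remark.} The summands in \eqref{eq:mm} also explain the formula for $\hat\gamma_n$ \cite[Th.~1]{source}, although the proofs below do not need this. Change $\gamma_n$ alone by $(t-1)/d_n$ and linearize $\log|\Sig|$. By the Sherman--Morrison formula, this SCA surrogate changes by $(t-1)(1-r_n/t)=t+r_n/t-1-r_n$. Its minimizer over the feasible range $t\ge1-\gamma_nd_n$ is $s_n$.

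\subsection{Stationarity rate}

Let $\ell_{\inf}=\inf_{\gam\ge\zero}\ell(\gam)$, which is at least $M\log\sigma^2$, and let
\begin{equation*}
\mathcal K_0=\{\gam\ge\zero:\ell(\gam)\le\ell(\gam^0)\},\quad
\dl=\inf_{\gam\in\mathcal K_0}\min_n d_n(\gam).
\end{equation*}
On $\mathcal K_0$ we have $\sigma^{2(M-1)}\|\Sig\|_2\le|\Sig|\le\exp\ell(\gam^0)$, so $\|\Sig\|_2$ is bounded there. Since $\|\av_n\|_2^2/\|\Sig\|_2\le d_n\le\|\av_n\|_2^2/\sigma^2$, it follows that
\begin{equation}\label{eq:dpos}
0<\dl\le a_{\max}^2/\sigma^2 .
\end{equation}
Our step-size bound is
\begin{equation}\label{eq:etastar}
\eta_\star=\max\Big\{\frac{\sigma^2\dl}{\|\A\|_2^2},\ \frac1N\Big\},
\end{equation}
and $\eta_\star\le1$ by \eqref{eq:dpos} and $a_{\max}\le\|\A\|_2$.

\begin{theorem}\label{th:sca}
Run \eqref{eq:sca} with steps $\eta^k\in(0,\eta_\star]$. Then all iterates lie in $\mathcal K_0$, and
\begin{equation}\label{eq:dec}
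\ell(\gam^{k+1})\le\ell(\gam^k)-\dl^{\,2}\eta^k\|\p^k\|_2^2 .
\end{equation}
For each $T\ge1$,
\begin{equation}\label{eq:rate}
\min_{0\le k<T}\|\p^k\|_2^2\le
\frac{\ell(\gam^0)-\ell_{\inf}}{\dl^{\,2}\sum_{k=0}^{T-1}\eta^k},
\end{equation}
and the numerator is at most $\tr(\SCM)/\sigma^2$ when $\gam^0=\zero$. When $\inf_k\eta^k>0$, we also have $\p^k\to\zero$, and all accumulation points of $\{\gam^k\}$ are KKT points.
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:sca}.
\end{proof}

The statement of \cite[Th.~2]{source} has the same conclusions with $\dl^{\,2}/2$ in place of $\dl^{\,2}$, for steps up to
\begin{equation}\label{eq:etabar}
\begin{aligned}
\bar\eta&=\min\{1,\dl^{\,2}/L_\nabla\},\\
L_\nabla&=\frac{a_{\max}^2\|\A\|_2^2}{\sigma^4}\Big(1+\frac{2\|\SCM\|_2}{\sigma^2}\Big).
\end{aligned}
\end{equation}
We use $L_\nabla$ only as a name for this number. By \eqref{eq:dpos},
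\begin{equation*}
\Big(1+\frac{2\|\SCM\|_2}{\sigma^2}\Big)\bar\eta
\le\frac{\sigma^2\dl}{a_{\max}^2}\cdot\frac{\sigma^2\dl}{\|\A\|_2^2}\le\eta_\star .
\end{equation*}
Hence Theorem~\ref{th:sca} contains \cite[Th.~2]{source} in full.

\subsection{Consequences for the step size}

The bound $\bar\eta$ involves $\dl$, which is not known in advance. By Theorem~\ref{th:sca}, the constant step $1/N$ always gives $\min_{k<T}\|\p^k\|_2=\mathcal O(T^{-1/2})$.

No step that depends on $N$ alone and always decreases $\ell$ can exceed $4/N$. To see this, take $M=1$, $\av_n=1$, $\sigma^2=1$, $\gam^0=\zero$ and $\SCM=(1+\epsilon)^2$ with $\epsilon>0$. Then $p_n=\epsilon$. With $\alpha=N\eta$, the first step changes $\ell$ by
\begin{equation*}
\log(1+\alpha\epsilon)-\frac{(1+\epsilon)^2\alpha\epsilon}{1+\alpha\epsilon}
=\frac{\alpha(\alpha-4)}{2}\,\epsilon^2+\mathcal O(\epsilon^3),
\end{equation*}
which is positive if $\alpha>4$ and $\epsilon$ is small. This is a worst case: much larger steps work well in the experiments of \cite{source}.

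\section{The damped fixed-point iteration}\label{sec:fp}

CL-FP uses the proposal $[\gamma_n+(r_n-1)/d_n]_+$, with $r_n$ in place of $\sqrt{r_n}$. Its iteration is $\gam^{k+1}=\gam^k+\eta^k\q^k$, where $\q^k=\q(\gam^k)$ and
\begin{equation}\label{eq:u}
q_n=\frac{u_n-1}{d_n},\qquad u_n=\max\{r_n,\,1-\gamma_nd_n\}.
\end{equation}
Again $u_n>0$ by \eqref{eq:pos}, and $u_n=1$ restates \eqref{eq:kkt}. So $\q$ is continuous and vanishes exactly at the KKT points.

\begin{theorem}[{\cite[Th.~3]{source}}]\label{th:fp}
Run CL-FP with steps $\eta^k\in(0,\bar\eta]$. Then all conclusions of Theorem~\ref{th:sca} hold with $\q^k$ in place of $\p^k$ and $\dl^{\,2}/2$ in place of $\dl^{\,2}$.
\end{theorem}

\begin{proof} Given in Appendix~\ref{app:fp}.
\end{proof}

Both proofs bound a single step from an arbitrary point of $\mathcal K_0$. The guarantee of Theorem~\ref{th:fp} therefore also covers the hybrid method of \cite{source}, which switches from one update to the other, when its steps are at most $\bar\eta$.

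\section{Conclusions}\label{sec:concl}

A CL-SCA step of size $\eta$ rescales the matrices $\eta\av_n\av_n^\hop/d_n$. When their sum is dominated by $\Sig$, the classical MM majorizer applies and gives the sufficient decrease directly. This proves the rate theorem of \cite{source} without second derivatives, improves its constants, and yields the universal step $1/N$, which is optimal up to a factor of four. A different choice of weights covers CL-FP.

\appendix

\subsection{Proof of Lemma~\ref{lem:mm}}\label{app:mm}

Put $\Pm_n=c_n\av_n\av_n^\hop$ for $n\ge1$, $\Pm_0=\Sig-\sum_{n\ge1}\Pm_n$ and $t_0=1$. By \eqref{eq:fit}, every $\Pm_n$ is positive semidefinite, and
\begin{equation*}
\Sig=\sum_{n=0}^N\Pm_n,\qquad \Sig':=\Sig(\gam')=\sum_{n=0}^Nt_n\Pm_n .
\end{equation*}
Let $\U=\Sig^{-1}$ and $\V=(\Sig')^{-1}$. Since $\U\Sig\V=\V\Sig\U=\V\Sig'\V=\V$,
\begin{equation*}
\zero\preceq\sum_{n=0}^N\frac{(\U-t_n\V)\Pm_n(\U-t_n\V)}{t_n}
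=\sum_{n=0}^N\frac{\U\Pm_n\U}{t_n}-\V .
\end{equation*}
As $\U=\sum_{n\ge0}\U\Pm_n\U$, this says that $\V-\U\preceq\sum_{n\ge1}c_n(1/t_n-1)\bv_n\bv_n^\hop$. Taking the trace against $\SCM\succeq\zero$ gives
\begin{equation*}
\tr(\V\SCM)-\tr(\U\SCM)\le-\sum_{n=1}^Nc_nd_n(t_n-1)\frac{r_n}{t_n}.
\end{equation*}
The eigenvalues of $\U\Sig'$ are positive, so $\log x\le x-1$ gives
\begin{equation*}
\log|\Sig'|-\log|\Sig|\le\tr(\U\Sig'-\I)=\sum_{n=1}^Nc_nd_n(t_n-1).
\end{equation*}
The sum of the last two inequalities is \eqref{eq:mm}. \qed

\subsection{Proof of Theorem~\ref{th:sca}}\label{app:sca}

Let $\gam\in\mathcal K_0$ and $0<\eta\le\eta_\star$, and make the choice \eqref{eq:choice}. Since $c_n\le\eta/\dl$ and $\sum_nc_nd_n=N\eta$, one of the conditions in \eqref{eq:suff} holds. Lemma~\ref{lem:mm} gives
\begin{align*}
\ell(\gam+\eta\p)-\ell(\gam)
&\le\eta\sum_{n=1}^N(s_n-1)\Big(1-\frac{r_n}{s_n}\Big)\\
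&\le-\eta\sum_{n=1}^N(s_n-1)^2\le-\eta\,\dl^{\,2}\|\p\|_2^2 .
\end{align*}
The second inequality holds term by term: by \eqref{eq:s}, either $r_n/s_n=s_n$, or $r_n/s_n<s_n\le1$. The third uses $s_n-1=d_np_n$. By induction, the iterates stay in $\mathcal K_0$ and satisfy \eqref{eq:dec}.

Adding \eqref{eq:dec} over $k<T$ gives
\begin{equation*}
\dl^{\,2}\sum_{k=0}^{T-1}\eta^k\|\p^k\|_2^2\le\ell(\gam^0)-\ell_{\inf},
\end{equation*}
which implies \eqref{eq:rate}. Moreover, $\ell(\zero)-\ell_{\inf}\le\ell(\zero)-M\log\sigma^2=\tr(\SCM)/\sigma^2$. If $\inf_k\eta^k>0$, then $\sum_k\|\p^k\|_2^2<\infty$, so $\p^k\to\zero$. By continuity, $\p$ vanishes at every accumulation point, which is thus a KKT point by Section~\ref{sec:first}. \qed

\subsection{Proof of Theorem~\ref{th:fp}}\label{app:fp}

Let $\gam\in\mathcal K_0$ and $0<\eta\le\bar\eta$, and choose
\begin{equation*}
c_n=\frac{\eta(1+2r_n)}{d_n},\qquad t_n=\frac{u_n+2r_n}{1+2r_n}>0 .
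\end{equation*}
Then $c_n(t_n-1)=\eta q_n$, and $\gam+\eta\q\ge\zero$ because $\eta\le1$. From $\Sig\succeq\sigma^2\I$ we get $d_n\le a_{\max}^2/\sigma^2$ and $e_n\le\|\SCM\|_2a_{\max}^2/\sigma^4$. Together with $\eta\le d_n^2/L_\nabla$, these give
\begin{equation*}
c_n\le\frac{d_n+2e_n}{L_\nabla}\le\frac{\sigma^2}{\|\A\|_2^2},
\end{equation*}
so \eqref{eq:suff} holds. The $n$th term of \eqref{eq:mm} equals
\begin{equation*}
\eta\,(u_n-1)(1-r_n)+\eta\,\frac{r_n}{u_n+2r_n}\,(u_n-1)^2 .
\end{equation*}
By \eqref{eq:u}, either $r_n=u_n$ or $r_n<u_n\le1$, so the first part is at most $-\eta(u_n-1)^2$. The second part is at most $\eta(u_n-1)^2/2$. Since $u_n-1=d_nq_n$, Lemma~\ref{lem:mm} yields
\begin{equation*}
\ell(\gam+\eta\q)-\ell(\gam)\le-\tfrac12\,\eta\,\dl^{\,2}\|\q\|_2^2 .
\end{equation*}
The induction, summation and continuity arguments of Appendix~\ref{app:sca} now apply with $\q$ and $\dl^{\,2}/2$. \qed

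\end{document}
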